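# Optimal $k$-centers and the $(k+1)$-th Laplacian eigenvalue: a converse to interlacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding $k$ of the $n$ nodes of a connected undirected network raises the smallest eigenvalue of its Laplacian to at most $\lambda_{k+1}$. On a path with $n/k$ an odd integer, the optimal $k$-centers are known to attain this value. We determine how much of this equality survives on other graphs, for every $k$ and for arbitrary positive edge and node weights. On a graph of treewidth $t$, some set of exactly $k$ nodes attains $\lambda_{k+1}/(Ct)$, where $C$ is an absolute constant. On a graph with no $K_h$ minor, some set of exactly $k$ nodes attains $\lambda_{k+1}/(h^C\log n)$. The orders $t$ and $\log n$ cannot be improved. Consequently, the worst loss over a minor-closed class containing an edge is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n)$, and we identify which case occurs. We also bound the gain from spare nodes. For planar networks with at most $n$ nodes and $1\le j\le k\le n/2$, the worst ratio of $\lambda_{j+1}$ to the best value attained by $k$ nodes is of order $1+\frac jk\log\frac{n}{k-j+1}$. The results are existence statements, and no efficient algorithm is claimed.

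## 1 Introduction

Many networks can be accessed at only a few nodes. Examples are the leaders of a multi-agent system, the grounded terminals of an RC circuit and the sensors of a diffusion process. The rate at which a set of $k$ nodes imposes its value on the rest is the smallest eigenvalue of the Laplacian with those nodes grounded. The sets that maximize this rate are the *optimal $k$-centers* [1, 2], and we write $\lambda^*(k)$ for the optimal rate. Computing it is NP-hard [4].

Cauchy interlacing gives $\lambda^*(k)\le\lambda_{k+1}$, a standard benchmark in pinning control [3]. Shahbaz, Belur, Bhawal and Pal [1] showed that on a path with $n/k$ an odd integer, the optimal centers are the zeros of the $(k+1)$-th eigenvector, and the benchmark is attained. They suggested that this eigenvector also carries information about the centers of other graphs. In their experiments, however, its smallest entries often missed the centers.

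We ask the corresponding question about the value: on which graphs does $\lambda_{k+1}$ determine what $k$ nodes can achieve? Some condition is needed, since the complete graph has $\lambda_2=n$ and $\lambda^*(1)=1$. For every connected weighted graph of treewidth $t$ with no $K_h$ minor, and every $1\le k<n$, we prove

$$
\frac{\lambda_{k+1}}{\min\{Ct,\ h^C\log n\}}\ \le\ \lambda^*(k)\ \le\ \lambda_{k+1}.
$$

The loss does not depend on $k$, the degrees or the weights, and no gap between $\lambda_k$ and $\lambda_{k+1}$ is assumed. The main difficulty is to use exactly $k$ nodes. A network may consist of $k$ nearly disconnected parts, and then a single wasted node makes the rate arbitrarily small.

### 1.1 Notation

A *network* is a finite simple undirected graph $G$ on a set $V$ of $n$ nodes, with edge conductances $c_{xy}>0$ and node masses $m_x>0$. Let $L$ be its weighted Laplacian, $M=\operatorname{diag}(m)$, $m(U)=\sum_{x\in U}m_x$ and $\bar m=m(V)$. For $F:V\to\mathbb R$ and an edge $e=xy$, put $|\nabla_eF|=|F(x)-F(y)|$ and

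$$
\mathcal E(F)=F^TLF=\sum_e c_e|\nabla_eF|^2,\qquad \|F\|^2=\langle F,F\rangle=\sum_x m_xF(x)^2 .
$$

The eigenvalues of $M^{-1}L$ are $0=\lambda_1\le\dots\le\lambda_n$. A network is *unweighted* if $c\equiv1$ and $m\equiv1$. The letter $C$ denotes positive absolute constants, which may change from line to line.

For $f\ge0$, the *$f$-network* lives on the subgraph induced by $\{f>0\}$. It has conductances $c_{xy}f(x)f(y)$, masses $m_xf(x)^2$ and energy $\mathcal E_f$. Functions on it are extended by zero. Expanding edge by edge gives, for every diagonal matrix $P$, the ground-state identity

$$
(f\chi)^T(L+P)(f\chi)=\mathcal E_f(\chi)+\sum_x\chi(x)^2f(x)\,\big((L+P)f\big)(x). \tag{1}
$$

### 1.2 Organization of this paper

Section 2 gives the definitions, and Section 3 the main results. Section 4 states the lemmas behind them. Section 5 compares our bounds with earlier ones, and Section 6 lists open questions. All proofs are in the appendix.

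## 2 Definitions of $k$-centrality and separability

**Definition 2.1.** For $S\subsetneq V$ and $1\le k<n$, let

$$
\lambda(S)=\min_{F\ne0,\ F|_S=0}\frac{\mathcal E(F)}{\|F\|^2},\qquad \lambda^*(k)=\max_{|S|=k}\lambda(S).
$$

Enlarging $S$ cannot decrease $\lambda(S)$. The next two remarks interpret the definition.

**Remark 2.2.** For an unweighted graph, maximizing $\lambda(S)$ is the same as minimizing the Perron root of the stochastic matrix $I-\tau L$, for small $\tau>0$, after deleting the rows and columns in $S$. This is the criterion MSub-LE of [1], which comes from [2]. In an RC circuit with capacitances $m_x$, the number $\lambda(S)$ is the slowest discharge rate when $S$ is shorted to ground.

**Remark 2.3.** Suppose a signal $F$ is measured on $S$ and extended harmonically. The squared error is then at most $\mathcal E(F)/\lambda(S)$. No $k$ linear measurements can guarantee better than $\mathcal E(F)/\lambda_{k+1}$. Thus $\lambda_{k+1}/\lambda^*(k)$ is the price of using point sensors.

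Our proofs measure the strength of a node $v$ by its *admittance* at a real frequency $\kappa>0$:

$$
Y_\kappa(v)=\min_{F(v)=1}\big(\mathcal E(F)+\kappa\|F\|^2\big)=\frac1{\big((L+\kappa M)^{-1}\big)_{vv}} .
$$

The following definition asks that a network in which every node is weak can be cut cheaply into small pieces.

**Definition 2.4.** An *$(\alpha,q)$-splitting* of a network is a finite family of functions $\chi_a:V\to[0,1]$ such that:

- the supports are pairwise disjoint, and each has mass at most $\bar m/q$;
- the nodes at which no $\chi_a$ equals $1$ have total mass at most $\alpha\bar m$.

Its *energy* is $\sum_a\mathcal E(\chi_a)$.

Let $b\ge1$, and let $\Lambda:(0,\infty)\to[1,\infty)$ be nondecreasing. A graph is *$(b,\Lambda)$-separable* if every network on an induced subgraph, with $n'$ nodes say, has the following property. Whenever $\kappa,\theta,q>0$ and $0<\alpha\le\frac12$ satisfy

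$$
\max_vY_\kappa(v)\le\theta,\qquad q\le\frac{\alpha^4\kappa\bar m}{b\theta},
$$

there is an $(\alpha,q)$-splitting of energy at most $b\alpha^{-4}\theta q\,\Lambda(n'/q)$.

## 3 Main results: $k$-centers and the Laplacian spectrum

### 3.1 General graphs

The first result applies to every connected network.

**Theorem 3.1.** *Consider a connected network whose graph has treewidth $t$. For $1\le j\le k<n$,*

$$
\lambda^*(k)\ \ge\ \frac{\lambda_{j+1}}{C\,(1+jt/k)} .
$$

*In particular, $\lambda^*(k)\ge\lambda_{k+1}/(Ct)\ge\lambda_{k+1}/(Cn)$.*

### 3.2 Planar and minor-free graphs

Planar graphs can have treewidth of order $\sqrt n$. The next result, with $h=5$, shows that their loss is only logarithmic.

**Theorem 3.2.** *Consider a connected network whose graph has no $K_h$ minor, where $h\ge3$. For $1\le j\le k<n$,*

$$
\lambda^*(k)\ \ge\ \frac{\lambda_{j+1}}{h^C\Big(1+\dfrac jk\log\dfrac n{k-j+1}\Big)} .
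$$

*In particular, $\lambda^*(k)\ge\lambda_{k+1}/(h^C\log n)$.*

### 3.3 Optimality of the bounds

Both trade-offs have the correct order in the ranges given below.

**Theorem 3.3.** *Let $1\le j\le k<n$. In (a) and (b), the network is connected and has more than $k$ and at most $n$ nodes.*

*(a) If $t\ge1$ and $j(t+1)\le n$, some network of treewidth at most $t$ has $\lambda_{j+1}/\lambda^*(k)\ge(1+jt/k)/C$.*

*(b) If $k\le n/2$, some planar network has $\lambda_{j+1}/\lambda^*(k)\ge\big(1+\frac jk\log\frac n{k-j+1}\big)/C$.*

*(c) If $n$ is a square, the unweighted square grid on $n$ nodes has $\lambda_{k+1}/\lambda^*(k)\ge\log(n/k)/C$.*

Together these results classify the minor-closed classes.

**Theorem 3.4.** *Let $\mathcal C$ be a minor-closed class containing $K_2$. Let $\rho_{\mathcal C}(n)$ be the supremum of $\lambda_{k+1}/\lambda^*(k)$ over all connected networks on graphs in $\mathcal C$ with at most $n$ nodes, and over all admissible $k$. With constants depending on $\mathcal C$,*

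$$
\rho_{\mathcal C}(n)=\begin{cases}
\Theta(1)&\text{if }\mathcal C\text{ omits some planar graph},\\
\Theta(\log n)&\text{if }\mathcal C\text{ contains all planar graphs but not all graphs},\\
\Theta(n)&\text{if }\mathcal C\text{ contains all graphs}.
\end{cases}
$$

### 3.4 Finite leakage

The criterion MPLSE of [1] joins each center to ground by a conductance $\epsilon$. Our bounds transfer to it once $\epsilon$ is comparable to the maximum degree.

**Proposition 3.5.** *For a connected unweighted graph of maximum degree $\Delta$, every $\epsilon>0$ and every $S$ with $1\le|S|=k<n$,*

$$
\frac{\epsilon}{\epsilon+4\Delta}\,\lambda(S)\ \le\ \lambda_{\min}\Big(L+\epsilon\sum_{v\in S}e_ve_v^T\Big)\ \le\ \lambda_{k+1}.
$$

## 4 Auxiliary results

We use three known facts. The first is Cheeger's inequality.

**Proposition 4.1** ([18]). *Let $w_{xy}=w_{yx}\ge0$ satisfy $\sum_yw_{xy}\le m_x$, and write $w(U,U')=\sum_{x\in U,\,y\in U'}w_{xy}$. Suppose $F\ge0$ is nonzero and $\sum_{\{x,y\}}w_{xy}(F(x)-F(y))^2\le R\|F\|^2$. Then some nonempty $U\subseteq\{F>0\}$ has $w(U,U^c)\le\sqrt{2R}\,m(U)$.*

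**Proposition 4.2** ([19]). *A simple graph on $n$ nodes with no $K_r$ minor has at most $Cr\sqrt{\log r}\,n$ edges.*

**Proposition 4.3** ([20, Theorem 3]). *A graph with no $K_h$ minor and positive edge lengths has a random partition into sets of diameter at most $\frac12$ in its shortest-path metric, such that each closed ball of radius $\rho$ lies in a single part with probability at least $1-Ch\rho$.*

The first lemma establishes separability in terms of treewidth. Its proof uses random shifts, in the spirit of [15].

**Lemma 4.4.** *A graph of treewidth $t\ge1$ is $(C,\Lambda)$-separable with $\Lambda\equiv t$.*

For minor-free graphs we follow the flow and crossing method of [8, 9], with admittances in place of degrees. A *flow* $\Phi$ assigns nonnegative weights to oriented simple paths with distinct ends. Its edge loads, energy and intersection weight are

$$
\varphi(e)=\sum_{\gamma\ni e}\Phi(\gamma),\qquad
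\operatorname{en}\Phi=\sum_e\frac{\varphi(e)^2}{c_e},\qquad
\operatorname{int}\Phi=\sum_{\gamma\cap\gamma'\ne\emptyset}\Phi(\gamma)\Phi(\gamma').
$$

The last sum is over ordered pairs of paths sharing a node.

The next lemma holds on every graph. It adapts the heat-flow and entropy method used for the localization of electrical flows in [12], which sharpened [11].

**Lemma 4.5.** *Suppose $Y_1(v)\le1$ for all $v$. Let $\Phi\neq0$ be a flow in which the paths starting at each $x$ weigh at most $m_x$ in total, and let $A>0$. One can delete paths of total weight at most $\sqrt{8A(\bar m+\operatorname{en}\Phi)}$ so that the remaining flow $\Phi'$ satisfies*

$$
\operatorname{int}\Phi'\le4\bar m+24\,(\operatorname{en}\Phi)\log(1+n/A).
$$

An excluded minor forces intersections. The following is a weighted variant of the crossing inequalities of [8, 9]. Its proof uses subdivisions as in [17].

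**Lemma 4.6.** *For $h\ge3$ there is $d$ with $1\le d\le Ch^3$ and the following property. Consider a network with no $K_h$ minor and all $m_x\le1$. Let $\beta>0$ and $s\ge4d/\beta$. If a flow $\Phi$ has total weight at least $\beta\bar m$ and sends at most $m_xm_y/s$ from each $x$ to each $y$, then*

$$
\operatorname{int}\Phi\ge\frac{\beta^3s\,\bar m}{8d^2}.
$$

Comparing the two bounds gives the second separability result.

**Lemma 4.7.** *A graph with no $K_h$ minor, $h\ge3$, is $(Ch^8,\Lambda)$-separable with $\Lambda(z)=\log(e+z)$.*

The next lemma produces a grounding set together with a certificate for its size. The rounding step is a barrier argument of the kind introduced in [13]; see also [14].

**Lemma 4.8.** *Consider a connected network, $W\subseteq V$, $\kappa>0$ and $0<\delta<1$. There are a set $S$ and a function $f$, either identically zero or everywhere positive, such that:*

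*(a) $|S|\le4\kappa\|f\|^2$, and every $F$ vanishing on $S$ satisfies*

$$
\mathcal E(F)+\kappa\|F1_{W^c}\|^2\ge\tfrac12\delta\kappa\|F\|^2;
$$

*(b) $\|f1_{W^c}\|^2\le\delta\|f\|^2$, and $\mathcal E(f\chi)\le\mathcal E_f(\chi)+\delta\kappa\|f\chi\|^2$ for all $\chi$;*

*(c) if $f>0$, every node of the $f$-network has $Y_\kappa\le1$.*

The last lemma turns separability into centers without exceeding the budget. One step resembles the trimming of near-expanders in [16].

**Lemma 4.9.** *Consider a connected network on a $(b,\Lambda)$-separable graph, and let $1\le j\le k<n$.*

*(a) We have $\lambda_{j+1}\le Cb^{37}\,\Lambda\big(\frac{512\,bn}{k-j+1}\big)\,\lambda^*(k)$.*

*(b) If $k\ge512\,bj$, then $\lambda_{j+1}\le Cb^{37}\big(1+\frac jk\Lambda(n/j)\big)\,\lambda^*(k)$.*

## 5 Comparison with earlier bounds

The closest earlier bound known to us that uses exactly $k$ nodes on every graph comes from maximal-volume submatrices [5]. Every $n\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose least singular value is at least $(1+k(n-k))^{-1/2}$. Applied to the first $k$ eigenvectors of $M^{-1/2}LM^{-1/2}$, this gives a loss of $1+k(n-k)$. The singular-value bound $n^{-1/2}$ conjectured in [5] would give a loss of $n$. Theorem 3.1 proves this consequence for Laplacians, up to a constant, and replaces $n$ by the treewidth.

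| Connected networks | Upper bound on $\lambda_{k+1}/\lambda^*(k)$ | Source |
|---|---|---|
| Unweighted path, $n/k$ an odd integer | $1$ | [1] |
| All | $1+k(n-k)$ | from [5] |
| Treewidth $t$ | $Ct$ | Theorem 3.1 |
| No $K_h$ minor | $h^C\log n$ | Theorem 3.2 |

For trees, Miclo [6] relates higher eigenvalues to Dirichlet eigenvalues of subtrees. General sampling theorems [7] use a constant multiple of $k$ points and involve the whole tail $\sum_{i>k}\lambda_i^{-1}$. The estimates $\lambda_k=O_h(\Delta k/n)$ of [8, 9, 10] bound the spectrum of a minor-free graph in terms of its maximum degree $\Delta$. They do not produce centers, because a node of large degree may have small admittance.

## 6 Concluding remarks and future directions

The equality $\lambda^*(k)=\lambda_{k+1}$ found for paths in [1] persists up to a constant on every class of bounded treewidth. It persists up to a logarithm on every proper minor-closed class.

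Three questions remain. First, our constants are large, and the best dependence on $h$ is unknown. Second, the proof of Lemma 4.9 searches over subsets of nodes, and it would be useful to obtain comparable centers directly from the first $k+1$ eigenvectors. Third, for very weak leakage the rate is at most $k\epsilon/n$, so a different benchmark is needed in that regime.

## 7 Appendix

### Proof of Theorems 3.1 and 3.2

For Theorem 3.1, Lemma 4.4 gives an absolute constant $b$ and $\Lambda\equiv t$. If $k\ge512bj$, use Lemma 4.9(b). Otherwise $t\le512b\cdot jt/k$, and Lemma 4.9(a) gives the claim.

For Theorem 3.2, Lemma 4.7 gives $b=Ch^8$ and $\Lambda(z)=\log(e+z)$. Put $s=k-j+1$. If $k<512bj$, use Lemma 4.9(a) and

$$
\Lambda(512bn/s)\le\log(e+512b)+\log(n/s)\le Cb\Big(1+\frac jk\log\frac ns\Big).
$$

Otherwise use Lemma 4.9(b), together with $\Lambda(n/j)\le2+\log(k/j)+\log(n/s)$ and $\frac jk\log\frac kj\le1$. ∎

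### Proof of Theorem 3.3

**Part (c).** The eigenvalues of the grid are

$$
4\sin^2\frac{\pi a}{2\sqrt n}+4\sin^2\frac{\pi a'}{2\sqrt n}\ \ge\ \frac{4(a^2+a'^2)}n,\qquad 0\le a,a'<\sqrt n .
$$

Among any $k+1$ pairs, one has $\max(a,a')\ge\sqrt k/2$. Hence $\lambda_{k+1}\ge k/n$.

Let $1\le|S|\le p\le n/64$ and $\rho=\sqrt{n/(8p)}>e$. Put

$$
F(x)=\min\Big\{1,\frac{\log(1+d_\infty(x,S))}{\log\rho}\Big\},
$$

where $d_\infty$ is the distance in the maximum norm. Then $F$ vanishes on $S$ and equals $1$ outside a set of at most $4p\rho^2=n/2$ nodes.

At most $8p(i+1)$ nodes have distance $i$ from $S$. Between distances $i$ and $i+1$, the function changes by at most $1/((i+1)\log\rho)$, and it changes only if $i+1<\rho$. So $\mathcal E(F)\le64p/\log\rho$, and

$$
\lambda(S)\le\frac{Cp}{n\log(n/p)} . \tag{2}
$$

This proves (c) when $n/k\ge64$. In the other case (c) follows from interlacing.

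**Two reductions.** Consider the star with unit conductances, leaf masses $1$ and hub mass $n-1$. It has $\lambda^*(k)\le1\le\lambda_2$ for all $k<n$. This settles (a) and (b) whenever the claimed order is bounded by an absolute constant.

In the remaining cases a disconnected example suffices. Joining its components in a chain by bridges of sufficiently small conductance preserves planarity and the treewidth bound, and changes all eigenvalues arbitrarily little.

**Part (a).** We may assume $jt>k$. Take $j$ unweighted copies of $K_{t+1}$, so that $\lambda_{j+1}=t+1$. Every $k$-set has $p\le k/j<t$ nodes in some copy. The indicator of the other nodes of that copy has Rayleigh quotient $p$. Hence $\lambda^*(k)\le k/j$.

**Part (b).** Put $s=k-j+1$. We may assume that $n/s$ exceeds a large constant. Let $i=\min(j,s)$ and $p=\lfloor(k-j+i)/i\rfloor$. Then $1\le p\le k/j$ and $ip\le2s$.

Let $n'$ be the largest square not exceeding $n/(2i)$, so that $n'/p\ge n/(16s)$. Take $i$ grids with $n'$ nodes each, and $j-i$ isolated nodes. This network has more than $k$ and at most $n$ nodes, and $\lambda_{j+1}\ge1/n'$.

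A $k$-set either misses a component, and then has $\lambda(S)=0$, or has between $1$ and $p$ nodes in some grid. By (2), the ratio is at least $\log(n'/p)/(Cp)\ge\frac j{Ck}\log(n/s)$. ∎

### Proof of Theorem 3.4

Graphs excluding a fixed planar minor have bounded treewidth [21]. So the first case follows from Theorem 3.1 and interlacing. A proper minor-closed class omits some $K_h$, so the second case follows from Theorems 3.2 and 3.3(c). The third follows from Theorem 3.1 and the example $K_n$. ∎

### Proof of Proposition 3.5

The upper bound is interlacing for a perturbation of rank $k$. For the lower bound, write $F=F_0+F_1$ with $F_1=F1_S$, and put $\tau=\epsilon/(\epsilon+4\Delta)$. By convexity,

$$
\mathcal E(F_0)\le\frac{\mathcal E(F)}{\tau}+\frac{\mathcal E(F_1)}{1-\tau}.
$$

Since $\mathcal E(F_1)\le2\Delta\|F_1\|^2$, we obtain

$$
\mathcal E(F)+\epsilon\|F_1\|^2\ge\tau\lambda(S)\|F_0\|^2+\tfrac\epsilon2\|F_1\|^2\ge\tau\lambda(S)\|F\|^2 .
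$$

The last step uses $\lambda(S)\le\Delta$. ∎

### Proof of Lemma 4.4

Consider a network as in Definition 2.4. Replacing $c$ by $c/\theta$ and $m$ by $\kappa m/\theta$, we may assume

$$
\kappa=\theta=1,\qquad \sigma:=\bar m/q\ge b\alpha^{-4}. \tag{3}
$$

**A node separator.** There is a set $X$ with $|X|\le(t+1)q$ such that all components of $G-X$ have mass at most $\sigma$. To find it, root a tree decomposition of width at most $t$. While the remaining mass exceeds $\sigma$, choose a lowest bag whose subtree contains remaining nodes of total mass greater than $\sigma$. Add the bag to $X$ and remove the nodes of the subtree. There are at most $q$ rounds.

**The splitting.** For $v\in X$, choose $f_v$ with $f_v(v)=1$ and $\mathcal E(f_v)+\|f_v\|^2\le1$. Introduce one further index $0$. Let $T_a$, for $a\in X\cup\{0\}$, be independent random variables in $(0,1]$ with distribution function $\Gamma(z)=\min\{1,z_+^3\}$. Put $\beta=\alpha/24$ and

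$$
y_v=3f_v-T_v,\qquad y_0=2-T_0,\qquad
\chi_a=\min\Big\{1,\ \min_{a'\ne a}\frac{(y_a-y_{a'})_+}{\beta\max(T_a,T_{a'})}\Big\}.
$$

The supports of the $\chi_a$ are disjoint. If $\chi_v(x)>0$ then $f_v(x)>\frac13$, so the support of $\chi_v$ has mass at most $9\le\sigma$. The function $\chi_0$ vanishes on $X$. We replace it by its restrictions to the components of $G-X$, which does not change the total energy.

**Energy.** Across an edge $e$, at most two of the $\chi_a$ change. Each changes by at most $6\beta^{-1}\max_v|\nabla_ef_v|/T_v$. Hence the energy is at most $72\beta^{-2}\sum_v\mathcal E(f_v)T_v^{-2}$. Since $\mathbb E\,T_v^{-2}=3$, its expectation is at most $216\beta^{-2}|X|$.

**Uncovered mass.** Fix $x$, and let $\xi_a=y_a(x)-\max_{a'\ne a}y_{a'}(x)$. Suppose no $\chi_a(x)$ equals $1$, and let $a$ maximize $y_a(x)$. Then some $a'\ne a$ has $y_a(x)-y_{a'}(x)<\beta\max(T_a,T_{a'})$. So $|\xi_a|<\beta T_a$ or $|\xi_{a'}|<\beta T_{a'}$.

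Now fix any index $a$ and condition on the other variables. Then $\xi_a=z-T_a$ for a constant $z$, and

$$
\Pr(|\xi_a|<\beta T_a)=\Gamma\Big(\frac z{1-\beta}\Big)-\Gamma\Big(\frac z{1+\beta}\Big)
\le\big((1-\beta)^{-3}-(1+\beta)^{-3}\big)\Gamma(z)\le8\beta\Pr(\xi_a>0).
$$

The events $\{\xi_a>0\}$ are disjoint. So $x$ is uncovered with probability at most $8\beta=\alpha/3$.

By Markov's inequality, some outcome has uncovered mass at most $\alpha\bar m$ and energy at most $648\beta^{-2}|X|\le C\alpha^{-2}tq$. ∎

### Proof of Lemma 4.5

Write $E=\operatorname{en}\Phi$ and $H=L+M$, so that $(H^{-1})_{xx}\ge1$ for all $x$. Define

$$
a_x=\frac A{3E}\sum_{e\ni x}\frac{\varphi(e)^2}{c_e}+\frac A{3n},\qquad \mathbf A=\operatorname{diag}(a),\qquad p_\tau=e^{-\tau\mathbf A^{-1}H}\mathbf A^{-1}.
$$

Then $\sum_xa_x=A$. The kernel $p_\tau$ is symmetric and nonnegative, and

$$
\sum_xa_xp_\tau(z,x)\le1,\qquad
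2\int_0^\infty\sum_za_zp_\tau(z,x)p_\tau(z,y)\,d\tau=(H^{-1})_{xy}. \tag{4}
$$

For $F\ge0$ and a path $\gamma$ starting at $o$, put $V_\gamma(F)=F(o)+\sum_{e\in\gamma}|\nabla_eF|$. This is at least the maximum of $F$ on $\gamma$, and

$$
\sum_\gamma\Phi(\gamma)V_\gamma(F)\le\sum_xm_xF(x)+\sum_e\varphi(e)|\nabla_eF|. \tag{5}
$$

**The deletion.** Let $\zeta=H^{-1}a$, so that $\zeta(x)=\int_0^\infty\sum_za_zp_\tau(z,x)\,d\tau$. Put $g=\min(1,8\zeta)$. Comparing edge terms and node terms gives

$$
g^THg\le8g^TH\zeta=8\sum_xa_xg(x)\le8A.
$$

Delete all paths that meet $\{g=1\}$. By (5) and Cauchy–Schwarz, their total weight is at most $\sqrt{8A(\bar m+E)}$.

**Detecting intersections.** Put $u_{\tau,z}=(p_\tau(z,\cdot)-1)_+$. A node $x$ on a remaining path has $\zeta(x)<\frac18$. Since $(p-1)_+^2\ge p^2-2p$, equation (4) gives

$$
2\int_0^\infty\sum_za_zu_{\tau,z}(x)^2\,d\tau\ge(H^{-1})_{xx}-4\zeta(x)\ge\tfrac12 .
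$$

So any two remaining paths that meet satisfy

$$
4\int_0^\infty\sum_za_zV_\gamma(u_{\tau,z})V_{\gamma'}(u_{\tau,z})\,d\tau\ge1.
$$

Summing over pairs and using (5), we get

$$
\operatorname{int}\Phi'\le8\int_0^\infty\sum_za_z\Big(\sum_xm_xp_\tau(z,x)\Big)^2d\tau
+8\int_0^\infty\sum_za_z\Big(\sum_e\varphi(e)|\nabla_eu_{\tau,z}|\Big)^2d\tau .
$$

By (4) and $H\mathbf 1=m$, the first term equals $4m^TH^{-1}m=4\bar m$.

**The entropy bound.** Fix $z$. Write $p=p_\tau(z,\cdot)$ and $\bar p=\max(p,1)=u_{\tau,z}+1$. If $\bar p$ changes across an edge $xy$, then

$$
\big(\sqrt{\bar p(x)}+\sqrt{\bar p(y)}\big)^2\le4(p(x)+p(y)).
$$

Cauchy–Schwarz and (4) therefore give

$$
\Big(\sum_e\varphi(e)|\nabla_e\bar p|\Big)^2\le4\mathcal E(\sqrt{\bar p})\sum_{e=xy}\frac{\varphi(e)^2}{c_e}(p(x)+p(y))\le\frac{3E}A\cdot4\mathcal E(\sqrt{\bar p}).
$$

Let $\Psi(y)=\int_0^y\log\max(1,s)\,ds\ge0$. We have $4(\sqrt y-\sqrt{y'})^2\le(y-y')(\log y-\log y')$ for $y,y'>0$. Also $\bar p$ is a nondecreasing $1$-Lipschitz function of $p$, and $\log\bar p\ge0$. Hence

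$$
4\mathcal E(\sqrt{\bar p})\le(\log\bar p)^THp=-\frac d{d\tau}\sum_xa_x\Psi(p(x)).
$$

The integral of the right side over $\tau$ is at most $a_z\Psi(1/a_z)\le\log(1+1/a_z)$. By Jensen's inequality, $\sum_za_z\log(1+1/a_z)\le A\log(1+n/A)$. So the second term is at most $24E\log(1+n/A)$. ∎

### Proof of Lemma 4.6

**A density bound.** Let $G'$ be a simple graph on a subset of $V$. Suppose each edge of $G'$ is represented by a path of $G$ with the same ends, and that edges with no common end have node-disjoint paths. We claim that $G'$ has no $K_{h^2}$ minor.

Otherwise $G'$ has as a minor the graph obtained from $K_h$ by subdividing each edge twice, which has $h^2$ nodes. So $G'$ contains disjoint connected subgraphs $B_1,\dots,B_h$ and paths $P_{il}$ from $B_i$ to $B_l$. The interiors $R_{il}$ of these paths each contain an edge, are pairwise disjoint, and avoid $B_1,\dots,B_h$.

Let $B_i^+$ be $B_i$ together with the end edge at $B_i$ of each $P_{il}$. The $B_i^+$ are pairwise disjoint, and $R_{il}$ meets exactly $B_i^+$ and $B_l^+$ among them. Now replace every edge by its path in $G$. Each of these subgraphs stays connected, and disjoint ones stay disjoint. The image of $R_{il}$ contains a path joining the images of $B_i^+$ and $B_l^+$, with interior outside both. This gives a $K_h$ minor of $G$, a contradiction.

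By Proposition 4.2, $G'$ has at most $d\,|V(G')|$ edges, for some $d$ with $1\le d\le Ch^3$.

**Sampling.** Put $p=4d/(\beta s)\le1$. Keep each node $x$ independently with probability $pm_x$. Independently for each unordered pair $\{x,y\}$, choose at most one path with these ends, giving $\gamma$ probability $s\Phi(\gamma)/(2m_xm_y)$.

Call a path *present* if it is chosen and both its ends are kept. This has probability $p^2s\Phi(\gamma)/2$. For two paths with four distinct ends, these events are independent.

The expected number of present paths is at least $p^2s\beta\bar m/2=2dp\bar m$. The expected number of intersecting pairs of present paths with four distinct ends is at most $p^4s^2(\operatorname{int}\Phi)/8$. After one path is removed from each such pair, the density bound applies. Taking expectations,

$$
2dp\bar m-\tfrac18p^4s^2\operatorname{int}\Phi\le dp\bar m ,
$$

which is the stated inequality. ∎

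### Proof of Lemma 4.7

Normalize as in (3), with $b=Ch^8$ for a large $C$. Write $n$ for the number of nodes of the network, and $\Lambda=\log(e+n/q)$. Note that $m_x\le Y_1(x)\le1$.

Call a flow *admissible* if it has total weight $\alpha\bar m/2$, starts at most $m_x$ at each $x$, and sends at most $2m_xm_y/\sigma$ from each $x$ to each $y$.

**Admissible flows have large energy.** Let $\Phi$ be admissible, and suppose $\operatorname{en}\Phi\le\sigma\bar m$. Lemma 4.5 with $A=\alpha^2q/256$ deletes weight at most $\alpha\bar m/4$. Apply Lemma 4.6 to the remaining flow, with $\beta=\alpha/4$ and $s=\sigma/2$. We get

$$
\frac{\alpha^3\sigma\bar m}{1024d^2}\le4\bar m+24\,(\operatorname{en}\Phi)\log\Big(1+\frac{256n}{\alpha^2q}\Big).
$$

By (3), the left side is at least $8\bar m$. The logarithm is at most $C\Lambda/\alpha$. Hence

$$
\operatorname{en}\Phi\ge\frac{\alpha^4\sigma\bar m}{Cd^2\Lambda}. \tag{6}
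$$

This also holds when $\operatorname{en}\Phi>\sigma\bar m$.

**A metric with small balls.** If admissible flows exist, they form a compact convex set. Let $\Phi^*$ minimize the energy on it, and put

$$
\ell_e=\frac{\alpha\bar m\,\varphi^*(e)}{2c_e\operatorname{en}\Phi^*}.
$$

First-order optimality gives $\sum_e\varphi(e)\ell_e\ge\alpha\bar m/2$ for every admissible flow. If there is no admissible flow, put $\ell=0$. In both cases, by (6), we may increase the lengths slightly so that they are positive and

$$
\sum_ec_e\ell_e^2\le Cd^2\alpha^{-2}q\Lambda .
$$

Let $B_x=\{y\ne x:\operatorname{dist}_\ell(x,y)<1\}$ and $Z=\{x:m(B_x)\ge\sigma/2\}$. We claim that $m(Z)<\alpha\bar m/2$. Otherwise, send the amount

$$
\frac{\alpha\bar m}{2m(Z)}\cdot\frac{m_xm_y}{m(B_x)}
$$

along a shortest path from each $x\in Z$ to each $y\in B_x$. This flow is admissible and has $\sum_e\varphi(e)\ell_e<\alpha\bar m/2$, a contradiction.

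**The splitting.** Apply Proposition 4.3 to each component, with $\rho=\alpha/(Ch)$. There is a partition for which the nodes whose $\rho$-ball is cut have mass at most $\alpha\bar m/2$. Discard the parts contained in $Z$. Every other part $P$ has mass at most $\sigma/2+1\le\sigma$. For these parts put

$$
\chi_P(x)=\min\{1,\operatorname{dist}_\ell(x,V\setminus P)/\rho\},
$$

where the distance is infinite if there is no path.

These functions form an $(\alpha,q)$-splitting. Across an edge $e$, at most two of them change, each by at most $\ell_e/\rho$. So the energy is at most $Ch^2d^2\alpha^{-4}q\Lambda\le b\alpha^{-4}q\Lambda$. ∎

### Proof of Lemma 4.8

**A fractional solution.** Let $H=L+\kappa\operatorname{diag}(m1_{W^c})$ and $B=H-\delta\kappa M$. Among diagonal matrices $D\ge0$ with $B+D\succeq0$, choose one that minimizes

$$
\log\det(B+D+\kappa M).
$$

A minimizer exists. Indeed, $B+D+\kappa M\succeq\kappa M$ on the feasible set, so the objective tends to infinity with $\operatorname{tr}D$. Put $R=(B+D+\kappa M)^{-1}$.

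By Perron–Frobenius, the least eigenvalue of $B+D$ is simple and has a positive unit eigenvector $u$. It is smooth in $D$, with partial derivatives $u(v)^2$. The direction $I$ strictly increases this eigenvalue and every $D_{vv}$, so the Karush–Kuhn–Tucker conditions hold at the minimizer.

Let $\beta\ge0$ be the multiplier of the eigenvalue constraint, and put $f=\sqrt\beta\,u$. The conditions read

$$
(B+D)f=0,\qquad R_{vv}\ge f(v)^2,\qquad R_{vv}=f(v)^2\ \text{ whenever }D_{vv}>0. \tag{7}
$$

If $f=0$, then $D=0$ and $B\succeq0$, and we take $S=\emptyset$. Assume now that $f>0$.

**Parts (b) and (c).** By (7) and (1),

$$
\mathcal E(f)+\kappa\|f1_{W^c}\|^2+f^TDf=\delta\kappa\|f\|^2,\qquad (f\chi)^T(B+D)(f\chi)=\mathcal E_f(\chi).
$$

These identities give (b). They also give $\mathcal E_f(\chi)+\kappa\|f\chi\|^2=(f\chi)^TR^{-1}(f\chi)$. So the admittance of $v$ in the $f$-network is $f(v)^2/R_{vv}\le1$, which is (c).

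**Part (a).** Put $r=\kappa\|f\|^2$ and $T=H+D=B+D+\delta\kappa M$. Then $T\succeq\delta R^{-1}$, so by (7),

$$
\operatorname{tr}(DT^{-1})\le\delta^{-1}\operatorname{tr}(DR)=\delta^{-1}f^TDf\le r .
$$

From now on, restrict all matrices to $V\setminus S$. Starting from $S=\emptyset$ and $z=0$, we maintain

$$
T-zD\succ0,\qquad \operatorname{tr}\big(D(T-zD)^{-1}\big)\le r. \tag{8}
$$

Each step increases $z$ by $\eta=1/(2r)$ and adds at most one node to $S$.

Let $\nu_i\ge0$ be the eigenvalues of $D^{1/2}(T-zD)^{-1}D^{1/2}$. Since $\eta\nu_i\le\frac12$, increasing $z$ preserves positive definiteness. It changes these eigenvalues to $\nu_i'=\nu_i/(1-\eta\nu_i)$. The trace in (8) rises by at most $\eta\sum_i\nu_i'^2$, to a value $\sum_i\nu_i'\le2r$. If this value is zero, no node is needed.

Otherwise let $X$ be the new inverse. Adding $v$ to $S$ replaces $X$ by $X-Xe_ve_v^TX/X_{vv}$, which lowers the trace by $(XDX)_{vv}/X_{vv}$. The average of this decrease, with weights $D_{vv}X_{vv}$, is

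$$
\frac{\sum_i\nu_i'^2}{\sum_i\nu_i'}\ge\eta\sum_i\nu_i'^2 .
$$

So some node restores (8).

After $\lfloor4r\rfloor$ steps we have $|S|\le4r$ and $z\ge2-\eta$. By (8), $T-zD\succeq D/r$, and so $T\succeq2D$. Therefore $H=T-D\succeq T/2\succeq\delta\kappa M/2$ on $V\setminus S$. ∎

### Proof of Lemma 4.9

We show that there are at most $j$ disjoint sets that are nearly closed at the time scale $1/\lambda_{j+1}$. Such a set, if it cannot be divided, needs only one center. Elsewhere these sets divide often enough to pay for the nodes supplied by Lemma 4.8.

**Step 1: pockets.** Let $\mu=\lambda_{j+1}>0$ and $Q=\mu(L+\mu M)^{-1}M$. The matrix $Q$ is stochastic, and $w_{xy}=m_xQ_{xy}$ is symmetric. Define

$$
\mathcal Q(F)=\langle F,(I-Q)F\rangle=\sum_{\{x,y\}}w_{xy}(F(x)-F(y))^2=\min_g\Big(\frac{\mathcal E(g)}\mu+\|F-g\|^2\Big). \tag{9}
$$

The minimum is attained at $g=QF$. Taking $g=F$ shows that $\mathcal Q\le\mathcal E/\mu$. Write $\partial U=\mathcal Q(1_U)=w(U,U^c)$, and set

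$$
J=\lceil\log_2(512b)\rceil,\qquad \eta_i=\tfrac18\,16^{\,i-J}\quad(0\le i\le J),\qquad \delta=\eta_0^2/49 .
$$

Thus $\eta_0^{-1}\le Cb^4$. An *$i$-pocket* is a nonempty set $U$ with $\partial U\le\eta_im(U)$. Every $i$-pocket is also a $J$-pocket.

*There are at most $j$ disjoint $J$-pockets.* On the span of the indicators of disjoint $J$-pockets we have $\mathcal Q(F)\le2\eta_J\|F\|^2=\frac14\|F\|^2$. But the $(j+1)$-th eigenvalue of $I-Q$ is $\lambda_{j+1}/(\lambda_{j+1}+\mu)=\frac12$.

**Step 2: a large certificate yields many pockets.** Apply Lemma 4.8 with this $\delta$, a set $W$ and some $0<\kappa\le\mu$. Put $r=\kappa\|f\|^2$. We claim that $W$ contains at least $q/4$ disjoint $0$-pockets whenever

$$
0<q\le\frac r{16b},\qquad 16bq\,\Lambda(n/q)\,\kappa\le\delta\mu r. \tag{10}
$$

By Lemma 4.8(c) and separability, the $f$-network has a $(\frac12,q)$-splitting $(\chi_a)$ of energy at most $\delta\mu\|f\|^2$. Let $F_a=f\chi_a1_W$. Using (9) with $g=f\chi_a$, and Lemma 4.8(b), we get

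$$
\sum_a\mathcal Q(F_a)\le3\delta\|f\|^2,\qquad \sum_a\|F_a\|^2\ge(\tfrac12-\delta)\|f\|^2\ge\tfrac38\|f\|^2,\qquad \|F_a\|^2\le\frac{\|f\|^2}q .
$$

The indices with $\mathcal Q(F_a)>24\delta\|F_a\|^2$ contribute at most $\frac18\|f\|^2$ to the middle sum. So at least $q/4$ nonzero $F_a$ have $\mathcal Q(F_a)\le24\delta\|F_a\|^2$. Since $\sqrt{48\delta}\le\eta_0$, Proposition 4.1 gives a $0$-pocket in the support of each. This proves the claim.

**Step 3: proof of (b).** Take

$$
W=V,\qquad q=8j,\qquad \kappa=\frac{\delta\mu}{1+512b\frac jk\Lambda(n/j)}.
$$

If $|S|>k$, then $r\ge k/4$, and (10) holds. This gives $2j>j$ disjoint pockets, contrary to Step 1. So $|S|\le k$, and Lemma 4.8(a) gives $\lambda^*(k)\ge\delta\kappa/2$. This proves (b).

**Step 4: cores.** For (a), put $s=k-j+1$, $N=512bn/s$ and $\Lambda_0=\Lambda(N)$.

The *halo* of a set $U$ is $\{Q1_U>\frac12\}$. Disjoint sets have disjoint halos. Call $U$ *small* if its halo has at most $N$ nodes. Subsets of small sets are small.

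For $i<J$, a *core of level $i$* is a small set that is inclusion-minimal among $i$-pockets and does not contain two disjoint $(i+1)$-pockets. Choose a maximal family $U_1,\dots,U_p$ of disjoint cores, of any levels. Let $W$ be the complement of their union. By Step 1, $p\le j$.

Let $i<J$. A small $i$-pocket in $W$ contains a minimal $i$-pocket. By maximality of the family, this minimal pocket is not a core, so it contains two disjoint $(i+1)$-pockets. By induction,

$$
\text{every small $0$-pocket in $W$ contains $2^J\ge512b$ disjoint $J$-pockets.} \tag{11}
$$

**Step 5: functions vary little on a core.** Let $U$ be a core of level $i$. Split it as $U=U'\sqcup U''$ with $0<m(U')\le m(U'')$, and put $I=w(U',U'')$. Minimality gives $\partial U''>\eta_im(U'')$, so

$$
I-w(U',U^c)=\partial U''-\partial U>-\eta_im(U').
$$

Hence $\partial U'<2I+\eta_im(U')$. Also $\partial U''\le\partial U+I\le2\eta_im(U'')+I$. If $I\le\eta_im(U')$, both parts would be $(i+1)$-pockets. Therefore $I>\eta_0m(U')$.

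Now let $F$ be any function, and let $z_l$ be an $m$-weighted median of $F$ on $U_l$. Apply Proposition 4.1, with the weights $w$ restricted to $U_l$, to the positive and negative parts of $F-z_l$. Summing over $l$, we obtain

$$
\operatorname{Var}(F):=\sum_l\|(F-z_l)1_{U_l}\|^2\le\frac2{\eta_0^2}\,\mathcal Q(F)\le\frac{2\,\mathcal E(F)}{\eta_0^2\mu}. \tag{12}
$$

**Step 6: every core has a center.** Let $U$ be a core of level $i$, so that $\eta_i\le1/128$. Put $g=Q1_U$ and $\psi=(2g-1)_+$. Then $0\le\psi\le g\le1$, and the support of $\psi$ is the halo of $U$.

By (9), $\|\psi-1_U\|^2\le4\|g-1_U\|^2\le4\partial U$. Consequently,

$$
m(U')\le2\|\psi1_{U'}\|^2+8\eta_im(U)\qquad\text{for all }U'\subseteq U. \tag{13}
$$

In particular, $m(U)/4\le\|\psi\|^2\le\sum_xm_xg(x)=m(U)$.

We claim that some node of the $\psi$-network has

$$
Y_\mu>\theta_U:=\frac{\eta_0^5\,\mu\,m(U)}{32b\Lambda_0}.
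$$

Suppose not. This network has at most $N$ nodes, and $\eta_0^4\mu\|\psi\|^2/(b\theta_U)\ge8$. So separability gives an $(\eta_0,8)$-splitting $(\chi_a)$ of energy at most $\eta_0\mu\,m(U)$.

At each node $x$ of the halo,

$$
(L\psi)(x)\le2(Lg)(x)=2\mu m_x(1_U-g)(x)\le2\mu m_x1_U(x)(1-g(x)).
$$

The last expression is nonnegative and sums over $V$ to $2\mu\,\partial U$. By (1),

$$
\frac1\mu\sum_a\mathcal E(\psi\chi_a)\le\eta_0m(U)+2\partial U .
$$

Let $P_a=U\cap\{\chi_a=1\}$. Separating the nodes at which some $\chi_a$ equals $1$ from the others gives

$$
\sum_a\|\psi\chi_a-1_{P_a}\|^2\le4\partial U+\eta_0m(U).
$$

By (9), it follows that $\sum_a\partial P_a\le8\eta_im(U)$. So the sets $P_a$ that are not $(i+1)$-pockets have total mass at most $m(U)/2$.

By (13), the set $U\setminus\bigcup_aP_a$ has mass at most $\frac{10}{128}m(U)$, and each $P_a$ has mass at most $\frac{40}{128}m(U)$. The $(i+1)$-pockets among the $P_a$ thus have total mass at least $\frac{54}{128}m(U)$, so there are at least two of them. This contradicts the definition of a core and proves the claim.

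**Step 7: the centers control the cores.** Let $\psi_l$ and $v_l$ be the function and the node that Step 6 gives for $U_l$. Suppose $F$ vanishes at every $v_l$. The definition of admittance, applied to $F-z_l$, gives

$$
\theta_{U_l}z_l^2\le\mathcal E_{\psi_l}(F)+\mu\|\psi_l(F-z_l)\|^2 .
$$

The $\psi_l$ are at most $1$ and have disjoint supports, so $\sum_l\mathcal E_{\psi_l}(F)\le\mathcal E(F)$.

Next, $m_x\psi_l(x)^2\le\sum_{y\in U_l}w_{xy}$, and $(F(x)-z_l)^2\le2(F(x)-F(y))^2+2(F(y)-z_l)^2$. Hence

$$
\sum_l\|\psi_l(F-z_l)\|^2\le4\mathcal Q(F)+2\operatorname{Var}(F).
$$

By (12), we get $\sum_l\theta_{U_l}z_l^2\le5\eta_0^{-2}\mathcal E(F)$. Therefore

$$
\|F1_{W^c}\|^2\le2\operatorname{Var}(F)+2\sum_lm(U_l)z_l^2\le\frac{324\,b\Lambda_0}{\eta_0^7\,\mu}\,\mathcal E(F). \tag{14}
$$

**Step 8: proof of (a).** Apply Lemma 4.8 to the set $W$ of Step 4, with $\kappa=\delta\mu/\Lambda_0$. Let $S^*=S\cup\{v_1,\dots,v_p\}$. We first show that $|S^*|\le k$. If $|S|\le k-j$, this follows from $p\le j$.

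Otherwise $4r\ge|S|\ge s$. Take $q=r/(16b)$. Then $n/q\le N/8$, so (10) holds, and $W$ contains at least $q/4$ disjoint $0$-pockets. Their halos are disjoint, so at most $n/N\le q/8$ of them are not small. This leaves at least $q/8\ge|S|/(512b)$ small ones.

By (11), $W$ contains at least $|S|$ disjoint $J$-pockets. The $p$ cores are further $J$-pockets, disjoint from these. Step 1 gives $|S|+p\le j\le k$.

Finally, let $F$ vanish on $S^*$. By Lemma 4.8(a) and (14),

$$
\tfrac12\delta\kappa\|F\|^2\le\big(1+324\,b\delta\eta_0^{-7}\big)\mathcal E(F)\le8b\eta_0^{-5}\,\mathcal E(F).
$$

Hence

$$
\lambda^*(k)\ge\lambda(S^*)\ge\frac{\eta_0^9\,\mu}{Cb\Lambda_0}\ge\frac{\lambda_{j+1}}{Cb^{37}\Lambda_0}.
$$

This proves (a). ∎
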